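\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\Tc}{T_{\mathrm{con}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Linear Convergence in Linear Memory:\\ Convex Optimization with $d^{O(\sqrt d)}\log(1/\eps)$ Queries\\ to a Consistent Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
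\maketitle

\begin{abstract}
We give a deterministic method that minimizes a $1$-Lipschitz convex function over the unit ball of $\R^d$ to accuracy $\eps$ while keeping $O(d\log(1/\eps))$ bits between queries, the order of the size of the answer. It makes $d^{O(\sqrt d)}\log(1/\eps)$ exact first-order queries if the oracle is consistent, that is, if it answers a repeated query the same way. Without consistency, $d^{O(\sqrt d)}\log^2(1/\eps)$ queries suffice. The previous bounds at this memory were $O(1/\eps^2)$ and, with consistency, $(C\log(1/\eps))^d$. Thus, in every fixed dimension and for consistent oracles, one method is optimal up to constants in both memory and queries.
\end{abstract}

\section{Introduction}

We study the memory needed to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d:\ \norm{x}\le 1}F(x)
\end{equation}
to accuracy $\eps$, where $F$ is convex, $1$-Lipschitz, and accessed through exact values and subgradients. Gradient descent stores a few vectors, or $O(d\log(1/\eps))$ bits, but needs order $1/\eps^2$ queries. Cutting-plane methods converge linearly, in $O(d\log(1/\eps))$ queries, but store a $d\times d$ matrix. Woodworth and Srebro \cite{WS} asked whether one method can have both advantages and, more generally, how queries trade off against memory.

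Later lower bounds show that the factor $d$ in the cutting-plane rate cannot be kept with linear memory. They do not address the factor $\log(1/\eps)$, which accounts for the exponential gap between the two kinds of method. This leaves a basic question: \textbf{does linear convergence require more memory than it takes to write down a few points?}

The available evidence suggested that it does. Blanchard, Zhang and Jaillet \cite{BZJ} obtained $(C\log(1/\eps))^d$ queries with linear memory, and left open whether the exponent is necessary. Yu and Blanchard \cite{YB} then proved that, for the closely related feasibility problem, the exponent of $\log(1/\eps)$ must grow polynomially with $d$.

We show that for \eqref{eq:problem} the exponent need not grow at all. With linear memory, a deterministic algorithm attains exponent one for consistent oracles, the setting of \cite{BZJ}, and exponent two for arbitrary oracles. The remaining factor is $d^{O(\sqrt d)}$. It is subexponential but not polynomial, so our results concern high accuracy. They do not decide whether polynomially many queries suffice with nearly linear memory.

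\section{Problem Formulation}

We use the model of \cite{WS}. A deterministic algorithm has a state $\mu_t\in\{0,1\}^M$. It computes its next query $x_t\in\R^d$ from $\mu_t$, receives $F(x_t)$ and a subgradient $\nabla F(x_t)$, and computes $\mu_{t+1}$ from these and $\mu_t$. Its output is a function of its last state. These computations are unrestricted, and only the state carried from one query to the next counts as memory.

The function $F:\R^d\to\R$ is convex and $1$-Lipschitz, with a minimizer in the Euclidean unit ball $\ball$. Other radii and Lipschitz constants reduce to this case by scaling. Let $T(d,M,\eps)$ be the least number of queries with which an $M$-bit algorithm finds an $\eps$-suboptimal point of every such $F$, however the subgradients are chosen.

An oracle is \emph{consistent} if $\nabla F(x)$ depends only on $x$. The selection from the subdifferential may be arbitrary, but it may not change over time. This is automatic for differentiable $F$, and it is part of the model in \cite{BZJ,MNS}. We write $\Tc(d,M,\eps)\le T(d,M,\eps)$ for the complexity against consistent oracles.

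Throughout, $d\ge2$, $\eps\le1/2$, logarithms are to base two, and $\ell=\log(1/\eps)$.

\section{Current Knowledge}

Every algorithm needs $d\log(1/(2\eps))$ bits to represent its output \cite{WS}, and $\Omega(d\ell)$ queries when $\eps\le1/d$ \cite{NY}. Gradient descent meets the first bound up to a constant \cite{WS}. Vaidya's method meets the second with $O(d^2\ell)$ bits \cite{BZJ}.

Marsden, Sharan, Sidford and Valiant \cite{MSSV} first showed that the two bounds cannot be met together. Their result was strengthened in \cite{BZJlower,CP,MNS}. In particular, $O(d\ell)$ bits force a deterministic algorithm to make $d^{4/3-o(1)}\ell$ queries when $\eps\le1/\poly(d)$ \cite[Theorem 3.3]{BZJ}. None of these lower bounds is superlinear in $\ell$ for fixed $d$.

The closest algorithm to ours is the recursive cutting-plane method of \cite{BZJ}. For $1\le p\le d$ and $\eps\le1/\sqrt d$, it gives
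\begin{equation}\label{eq:bzj}
\Tc\bigl(d,\ O(d^2\ell/p),\ \eps\bigr)=O\bigl((Cd\ell/p)^p\bigr).
\end{equation}
It nests $p$ minimizations, each of which contributes a factor $\ell$.

That method also solves the feasibility problem: find a point of a convex set that contains an $\eps$-ball, given a separation oracle. For that problem, small memory is known to be very costly. Blanchard \cite{Bla} showed that gradient descent is essentially Pareto-optimal at moderate accuracies. For large $d$, $\eps\le e^{-d}$ and oracles that may vary over time, Yu and Blanchard \cite{YB} showed that linear memory forces $(d\ell)^{\tilde\Omega(d^{1/8})}$ queries.

\section{Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge2$, $\eps\le1/2$ and integers $1\le p\le\sqrt d$,
\[
\Tc\bigl(d,\ Cd^2\ell/p^2,\ \eps\bigr)\ \le\ d^{Cp}\,\ell .
\]
In particular, with a consistent oracle, $O(d\ell)$ bits and $d^{O(\sqrt d)}\ell$ queries suffice.
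\end{theorem}

This improves \eqref{eq:bzj} in two ways. The factor $\ell^p$ becomes $\ell$, and recursion of depth $O(p)$ saves a factor $p^2$ in memory instead of $p$. Consistency can be dropped at the price of one more factor $\ell$.

\begin{theorem}\label{thm:values}
For the same range of parameters,
\[
T\bigl(d,\ Cd^2\ell/p^2,\ \eps\bigr)\ \le\ d^{Cp}\,\ell^2 .
\]
When $\eps\le d^{-p}$, the algorithm uses exact function values only.
\end{theorem}

Together with \cite{YB}, Theorem~\ref{thm:values} separates optimization from feasibility. In a large fixed dimension, with linear memory and no consistency assumption, the former takes $O_d(\ell^2)$ queries and the latter takes $\ell^{\tilde\Omega(d^{1/8})}$.

Combining Theorem~\ref{thm:main} with the two classical lower bounds answers Question~1 of \cite{WS}, up to constant factors, for consistent oracles in each fixed dimension.

\begin{corollary}
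Fix $d$ and let $\eps\to0$. Then $\Tc(d,M,\eps)=\infty$ for $M<d(\ell-1)$, and $\Tc(d,M,\eps)=\Theta_d(\ell)$ for all $M\ge4Cd\ell$.
\end{corollary}

The theorems also apply when $d$ is much larger than $\ell$. The bound \eqref{eq:bzj} beats gradient descent only when its memory is $\Omega(d^2\log d)$. Taking $p=\lfloor\min\{\sqrt d,\ \gamma\ell/(C\log d)\}\rfloor$ in Theorem~\ref{thm:values} gives the following.

\begin{corollary}
Let $0<\gamma\le1$ and $\eps\le d^{-C/\gamma}$. Then $\eps^{-\gamma}\ell^2$ queries suffice, deterministically and for any oracle, with $O\bigl(d\ell+d^2\log^2 d/(\gamma^2\ell)\bigr)$ bits.
\end{corollary}

For example, if $\ell=d^{a}$ with $0<a\le1/2$, then $\tilde O(d^{2-a})$ bits allow $\eps^{-0.01}$ queries for large $d$.

\paragraph{The method.}
We run gradient descent with a preconditioner that makes the current level set of $F$ nearly round. This matrix has $\Theta(d^2\ell)$ bits, so it cannot be stored. It is determined by $d$ cuts, however, and a cut can be fetched again from its \emph{address}, the point at which the oracle returned it. The task is to find addresses with short descriptions.

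We eliminate coordinates in blocks, starting with the thin directions of the level set. The cuts of a block express its coordinates as linear functions of the remaining ones, and later addresses are written in the remaining coordinates only. A block ends when it has about $d/p$ cuts, or when it has covered a range of $2^{\Theta(\ell/p)}$ in width. Hence there are $O(p)$ blocks, and an address has $O(d/p)$ nonzero entries of $O(\ell/p)$ bits each. This is the source of the factor $p^2$.

Decoding an address is a back-substitution. It involves no search, so its query cost does not depend on $\eps$. Each level of the recursion writes only its own coordinates, so the whole call stack occupies a few vectors. The old preconditioner helps to build the next one but is not needed to decode it, so the depth does not grow during the run. Function values are essential because they test membership in the level set, which a separation oracle for the final target cannot do.

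The idea of re-querying a consistent oracle to save memory appears in \cite{BZJ}. Our exchange rule combines barycentric spanners \cite{AK} with maximum-volume pivoting \cite{GE}. We also use the trace method for determinants \cite{Csanky}, normalized subgradient steps \cite{Shor}, and Macbeath regions \cite{Mac}. Complete proofs are in the appendices.

\section{Challenges}

For consistent oracles and linear memory, the best deterministic number of queries per bit of accuracy now lies between $d^{4/3-o(1)}$ and $d^{O(\sqrt d)}$.

\paragraph{Question 1.} Is it polynomial in $d$? This is closely related to Question~2 of \cite{WS}, which we do not resolve.

\paragraph{Question 2.} Is the second factor $\ell$ in Theorem~\ref{thm:values} necessary when subgradients may change between repeated queries?

\begin{thebibliography}{99}\small
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. \emph{STOC}, 2004.
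\bibitem{Bla} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem{BZJlower} M.~Blanchard, J.~Zhang and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023.
\bibitem{BZJ} M.~Blanchard, J.~Zhang and P.~Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
\bibitem{CP} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
\bibitem{Csanky} L.~Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.}, 5(4), 1976.
\bibitem{GE} M.~Gu and S.~Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17(4), 1996.
\bibitem{Mac} A.~M.~Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 56, 1952.
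\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.
\bibitem{MNS} M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Shor} N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{WS} B.~Woodworth and N.~Srebro. Open problem: the oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019. arXiv:1907.00762.
\bibitem{YB} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}

\appendix

\section{Linear Algebra with Limited Memory}

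We describe algorithms as programs with subroutines. Their memory is everything held at the time of a query, including the call stack. Vector arguments are passed by reference and are never modified by the callee.

\begin{lemma}\label{lem:det}
Let $A$ be a $k\times k$ integer matrix with entries of absolute value at most $2^b$, where $k\le d\le2^b$. Suppose a subroutine returns any requested entry. Then $\det A$ can be computed with $O(k^5)$ calls and $O(kb)$ bits beyond those used by one call.
\end{lemma}
\begin{proof}
We have $|\det A|\le k!\,2^{kb}\le2^{2kb}$. So $\det A$ is determined by its residues modulo the first $2k+1$ primes above $2^b$, each of which has $O(b)$ bits.

Fix one such prime. For each $i$ in turn, compute $Ae_i,A^2e_i,\dots,A^ke_i$ modulo the prime, keeping two vectors at a time, and accumulate $\tr A,\dots,\tr A^k$. This takes $k^4$ calls and $O(k)$ residues. The prime exceeds $k$, so Newton's identities give the residue of $\det A$. Keep this residue and reuse the rest of the space.
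\end{proof}

By Cramer's rule, any one entry of $A^{-1}v$ is therefore available exactly, at the same order of cost, when $v$ has $O(b)$-bit entries. We always compute such entries one at a time, and retain only rounded values or the results of comparisons.

\section{Analysis of the Elimination Step}\label{app:elim}

In this appendix and the next, fix integers $1\le p\le\sqrt d$ and $\beta\ge20p\log d$, and set
\[
n=\lceil d/p\rceil,\qquad \lambda=\lceil4\beta/p\rceil,\qquad \eta=2^{-8\beta},\qquad \delta=2^{-5\beta}.
\]
A \emph{grid vector} has entries in $\eta\mathbb Z$, and $[\,\cdot\,]$ denotes entrywise rounding to the nearest multiple of $\eta$.

Let $N$ be a norm on $\R^I$, where $\emptyset\ne I\subseteq\{1,\dots,d\}$. Write $N^*$ for its dual norm and $s(N)=\max_{i\in I}N(e_i)$. We say that $N$ is \emph{in range} if $N(v)\ge2^{-\beta}\norm v_\infty$ for all $v$, and $s(N)\le2^{2\beta}$. In that case
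\begin{equation}\label{eq:round}
N(v-[v])\le d\,2^{2\beta}\eta\le\delta,\qquad N^*(v-[v])\le d\,2^\beta\eta\le\delta .
\end{equation}

\begin{definition}
A \emph{probe} for $N$ with slack $\theta\le1/10$ is a fixed function $g$, defined on the grid vectors with $N(v)\le8-\theta$, with the following properties. The value $g(v)$ is a grid vector with $N^*(g(v))\le1+\theta$, and
\[
\text{either}\quad g(v)=0\ \text{ and }\ N(v)\le1+\theta,\qquad\text{or}\quad\inner{g(v)}{v}\ge1-\theta .
\]
One \emph{call} to the probe returns one coordinate of $g(v)$. An \emph{estimator} for $N$ is a subroutine that returns $N(v)$ up to a factor $d^{O(p)}$.
\end{definition}

If $N$ is in range, the arguments and values of a probe have $O(\beta)$-bit entries. For the rest of this appendix, $N$ is in range and has a probe $g$ and an estimator.

\begin{lemma}\label{lem:address}
Let $h\ge\eta$ be a power of two with $dh\,s(N)\le1/100$. Given $c\ne0$, one estimate and $\poly(d)$ calls suffice to find a power of two $\nu(c)$ with the following property. If $w(c)$ denotes $c/\nu(c)$ rounded to multiples of $h$, then $g(w(c))$ is defined, and
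\[
\tfrac12\nu(c)\le N(c)\le3\nu(c),\qquad \inner{g(w(c))}{c}\ge\tfrac34\nu(c).
\]
\end{lemma}
\begin{proof}
Use the estimator to choose an integer $t$ with $d^{-O(p)}\le N(2^tc)\le1/2$. Let $w_t$ be $2^tc$ rounded to multiples of $h$, so that $N(w_t-2^tc)\le0.01$. Increase $t$ by one until $g(w_t)\ne0$, and put $\nu(c)=2^{-t}$.

Initially $g(w_t)=0$, because $1.1\cdot0.51<0.9$. Whenever $g(w_t)=0$, we have $N(2^tc)\le1.11$. So all the calls are defined, and the search stops after $O(p\log d)$ steps with $N(2^tc)\le2.22$. At that point $\inner{g(w_t)}{2^tc}\ge0.9-0.011\ge3/4$, which also gives $N(2^tc)\ge1/2$.
\end{proof}

Algorithm~\ref{alg:elim} maintains an invertible $|I|\times|I|$ matrix $A$. Each row is either a \emph{coordinate row} $\tau e_i$, or a \emph{cut} $g(w)$. A cut is stored only through its \emph{address} $w$.

\begin{algorithm}[ht]
\caption{Elimination Step}\label{alg:elim}
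\begin{algorithmic}
\STATE Compute $\nu^*=\max_{i\in I}\nu(e_i)$, using Lemma~\ref{lem:address} with $h=\eta$
\STATE Reset $h$ to the largest power of two that is at most $1/(300d\nu^*)$
\STATE Set $\tau=2^{-\lambda}/h$, and let $A$ have the rows $\tau e_i$, $i\in I$
\LOOP
\STATE Let $c_r$ denote column $r$ of $A^{-1}$
\IF{$\tau|(c_r)_i|>2$ for some $r$ and $i$}
\STATE Replace row $r$ by $\tau e_i$
\ELSE
\STATE Call a row \emph{eligible} if it is a cut, or if $A$ has fewer than $n$ cuts
\STATE Choose an eligible row $r$ with the largest $\nu(c_r)$
\STATE If $\nu(c_r)<4$, stop. Otherwise replace row $r$ by the cut $g(w(c_r))$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

At any time, let $k\le n$ be the number of cuts and $G$ the $k\times|I|$ matrix that they form. Let $I'$ be the set of indices of the coordinate rows, and let $J=I\setminus I'$. Write $G_J$ and $G_{I'}$ for the corresponding column submatrices. We identify $\R^J$ and $\R^{I'}$ with coordinate subspaces of $\R^I$. For the final state, define
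\[
Y=[G_J^{-1}],\qquad X=[-G_J^{-1}G_{I'}],\qquad Ez=z+Xz,\qquad N'(z)=N(Ez)\quad(z\in\R^{I'}).
\]
Since $Ez$ agrees with $z$ on $I'$, we have $N'(z)\ge2^{-\beta}\norm z_\infty$.

\begin{lemma}\label{lem:elim}
Algorithm~\ref{alg:elim} makes $\poly(d)$ probe calls and estimates, and uses $O(n^2\lambda+d\beta)$ bits beyond those of its subroutines. Given $h$, each address takes $O(n\lambda)$ bits. Moreover:
\begin{enumerate}
\item[(a)] If $I'\ne\emptyset$, then $s(N')\le3d\,s(N)$. If in addition $k<n$, then $s(N')\le2^{-3\beta/p}s(N)$.
\item[(b)] Each column of $Y$ has $N$-norm at most $7$. If $v=Yy+Ez$, then $\norm y_\infty\le2N(v)$ and $N'(z)\le15d\,N(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $s=s(N)$. Lemma~\ref{lem:address} gives $s/3\le\nu^*\le2s$. Hence
\begin{equation}\label{eq:h}
100ds\le1/h\le1200ds .
\end{equation}
So the new $h$ is allowed in Lemma~\ref{lem:address}, and $\tau\ge2^{-4\beta}\cdot100ds\ge\delta$.

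Replacing row $r$ by a vector $a$ multiplies $\det A$ by $\inner{a}{c_r}$. So every replacement at least doubles
\[
|\det A|=\tau^{|I|-k}\,|\det G_J|,
\]
and $G_J$ is always square and invertible. The columns of $A^{-1}$ that belong to cuts are the columns of $G_J^{-1}$. The column that belongs to the row $\tau e_i$ is $v_i/\tau$, where
\[
v_i=e_i-G_J^{-1}Ge_i\qquad(i\in I').
\]
The vectors $v_i$ form a basis of $\ker G$. All these entries are available through Lemma~\ref{lem:det}.

\emph{Size of an address.} Each $c_r$ has at most $n+1$ nonzero entries. When $w(c_r)$ becomes an address, $\norm{c_r}_\infty\le2/\tau$ and $\nu(c_r)\ge4$. Its entries are therefore multiples of $h$ of absolute value at most $1/(2\tau)+h\le2^\lambda h$. Since $\lambda\ge\log d$, their values and positions take $O(n\lambda)$ bits. Apart from its addresses, the algorithm holds $O(d\beta)$ bits.

\emph{Number of iterations.} We need a bound that does not depend on $\beta$. Let $V_k$ be the largest absolute value of a $k\times k$ minor of a matrix whose rows have dual norm at most $2$, with $V_0=1$. For a state with $k$ cuts, put $\Gamma=V_k/|\det G_J|\ge1$.

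Consider an iteration that increases $k$, and let $\sigma=\max_{i\in I'}N(v_i)$ just before it. The chosen row has the largest $\nu$ among the coordinate rows. So $|\det G_J|$ is multiplied by at least $\frac34\tau\nu(c_r)\ge\sigma/4$.

On the other hand, $V_{k+1}\le2d^2\sigma V_k$. Indeed, consider a minor that attains $V_{k+1}$. Since $G$ has only $k$ rows, there is $y\in\ker G$ supported on the columns of this minor, with $\norm y_\infty=1$. Then $y=\sum_{i\in I'}y_iv_i$, so $N(y)\le d\sigma$. In the minor, replace a column $i$ with $|y_i|=1$ by the combination of columns with coefficients $y$. This preserves the absolute value of the minor, and the new column has entries of absolute value at most $2d\sigma$. Expanding along it gives the inequality.

Thus an iteration that increases $k$ multiplies $\Gamma$ by at most $8d^2$. Between any two states with the same $k$, the quantity $\Gamma$ at least halves, because $|\det A|$ at least doubles. By induction on $k$, the first state with $k$ cuts, and hence every such state, has $\Gamma\le(8d^2)^k$. There are therefore at most $1+k\log(8d^2)$ states with $k$ cuts, and $O(d^2\log d)$ iterations in all.

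\emph{Part (a).} At termination $\norm{v_i}_\infty\le2$. So the entries of $X$ are at most $2$ in absolute value, and $s(N')\le(1+2n)s\le3ds$. Also, each eligible row has $\nu(c_r)\le2$, and hence $N(c_r)\le6$. If $k<n$, all rows are eligible. Since $Ee_i=[v_i]$, \eqref{eq:round} and \eqref{eq:h} then give
\[
N(Ee_i)\le6\tau+\delta\le7\tau\le8400\,d\,2^{-\lambda}s\le2^{-3\beta/p}s .
\]
The last step uses $8400d\le d^{20}\le2^{\beta/p}$.

\emph{Part (b).} Cuts are always eligible, so the columns of $Y$ have norm at most $6+\delta\le7$. Without rounding, we would have $Gv=y$. Hence, by \eqref{eq:round},
\[
\norm{Gv-y}_\infty\le1.1\,d\delta\,(\norm y_\infty+\norm z_\infty).
\]
We also have $\norm{Gv}_\infty\le1.1N(v)$ and $\norm z_\infty\le\norm v_\infty\le2^\beta N(v)$. Together these give $\norm y_\infty\le2N(v)$. Finally, $N'(z)\le N(v)+N(Yy)\le15d\,N(v)$.
\end{proof}

\section{Analysis of the Compressed Preconditioner}

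We first show that the elimination step can be repeated.

\begin{lemma}\label{lem:lift}
In the setting of Lemma~\ref{lem:elim}, let $g$ have slack $\theta\le1/10-10\delta$. Then
\[
g'(z)=\bigl[E^\top g([Ez])\bigr]
\]
is a probe for $N'$ with slack $\theta+10\delta$. Given $J$, $h$ and the addresses, one can form $[Ez]$, or answer a call to $g'$, with $\poly(d)$ calls to $g$. This needs $O(n\beta)$ bits beyond those used by one call to $g$, and does not use the estimator.
\end{lemma}
\begin{proof}
Let $z$ be a grid vector with $N'(z)\le8-\theta-10\delta$, and let $v=[Ez]$. Then $N(v-Ez)\le\delta$, so $g(v)$ is defined. The $N'$-dual norm of $E^\top g(v)$ is at most $1+\theta$. Rounding changes this vector by at most $\delta$ in that norm, since $N'\ge2^{-\beta}\norm\cdot_\infty$. If $g(v)=0$, then $g'(z)=0$ and $N'(z)\le1+\theta+\delta$. Otherwise,
\[
\inner{g'(z)}{z}\ge\inner{g(v)}{Ez}-8\delta\ge\inner{g(v)}{v}-10\delta\ge1-\theta-10\delta .
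\]

An entry of $G$ is one call to $g$ at a stored address. It is the same on every call, because $g$ is a fixed function. By Lemma~\ref{lem:det}, an entry of $X$ therefore costs $\poly(d)$ calls and $O(n\beta)$ bits. We accumulate the $k$ numbers $Xz$ one entry of $X$ at a time.

The vector $v$ agrees with $z$ outside $J$. We store it as \emph{a reference to $z$ together with its $k$ new coordinates}. Finally, we accumulate $g(v)_i+\sum_{j\in J}X_{ji}\,g(v)_j$ and round it to obtain $g'(z)_i$.
\end{proof}

\begin{theorem}\label{thm:compress}
Let $N$ be a norm on $\R^d$ with $2^{-\beta}\norm v_\infty\le N(v)\le2^\beta\norm v_\infty$. Suppose it has an estimator and a probe with slack $1/20$. With $d^{O(p)}$ calls to these and $O(d^2\beta/p^2)$ further bits, one can compute a \emph{sketch} of $O(d^2\beta/p^2)$ bits that specifies a matrix $W$ with
\[
\norm u/\kappa\le N(Wu)\le\norm u\quad\text{for all }u\in\R^d,\qquad\text{where }\kappa=d^{21p}.
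\]
The entries of $W$ are $O(\beta)$-bit multiples of $\eta/(8d)$. Each can be recovered from the sketch with $d^{O(p)}$ probe calls and $O(d\beta)$ further bits, without the estimator.
\end{theorem}
\begin{proof}
Start with $N_0=N$, and apply Algorithm~\ref{alg:elim} repeatedly until no coordinates remain. Step $j$ turns $N_{j-1}$ into $Y_j$, $E_j$ and $N_j=N_{j-1}\circ E_j$. Let $D$ be the number of steps.

\emph{Depth.} At most $p$ steps have $k=n$. By Lemma~\ref{lem:elim}(a), they multiply $s$ by at most $(3d)^p\le2^\beta$ in total. Every other step, except possibly the last, divides $s$ by at least $2^{3\beta/p}$. Initially $s\le2^\beta$, and $s\ge2^{-\beta}$ as long as coordinates remain. So all the norms are in range, and $D\le2p+1\le3p$. Lemma~\ref{lem:lift} supplies their probes, with slack at most $1/20+30p\delta\le1/10$.

\emph{Estimators.} The exact lift of a vector $z$ at level $j$ is $E_1\cdots E_jz$, and its $N$-norm is $N_j(z)$. The \emph{rounded lift} applies the maps $z\mapsto[E_iz]$ for $i=j,\dots,1$. Exact lifts preserve the norms of earlier rounding errors. So the two lifts differ by at most $D\delta$ in the norm $N$.

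To estimate $N_j(c)$, scale $c$ so that $\norm c_\infty=1$, and pass the rounded lift of $[c]$ to the estimator for $N$. The error is at most $(D+1)\delta\le N_j(c)/2$, so this is an estimator for $N_j$.

\emph{Cost.} The sketch lists $J$, $h$ and the addresses for every step. There are $d$ addresses in total, so it has $O(dn\lambda)=O(d^2\beta/p^2)$ bits. By Lemma~\ref{lem:lift}, a probe call or a rounded lift at any level costs $\poly(d)^D=d^{O(p)}$ calls to the original probe, and $O(Dn\beta)=O(d\beta)$ bits. The cost of the construction now follows from Lemma~\ref{lem:elim} and $d\beta\le d^2\beta/p^2$.

\emph{The matrix.} Let $W_0$ be the $d\times d$ matrix with column blocks $E_1\cdots E_{j-1}Y_j$. For $u=(y_1,\dots,y_D)$, we have $W_0u=z_0$, where $z_D=0$ and $z_{j-1}=Y_jy_j+E_jz_j$. Applying Lemma~\ref{lem:elim}(b) at each step gives $\norm{y_j}_\infty\le2(15d)^{j-1}N(z_0)$. Since $15d\le d^5$,
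\[
d^{-15p}\norm u_\infty\le N(W_0u)\le7d\norm u_\infty .
\]
Let $W_1$ consist of the rounded lifts of the columns of $Y_1,\dots,Y_D$. Then
\[
N\bigl((W_1-W_0)u\bigr)\le dD\delta\norm u_\infty\le\tfrac12d^{-15p}\norm u_\infty .
\]
So $W=W_1/(8d)$ satisfies $\norm u/(16d^{3/2}d^{15p})\le N(Wu)\le\norm u$, and $16d^{3/2}\le d^{6p}$. Recovering an entry of $W$ requires one column of some $Y_j$ and one rounded lift.
\end{proof}

\section{Analysis of the Optimization Algorithm}\label{app:main}

We may assume that $\eps$ is a power of two. Set
\[
R=72d^2\kappa,\qquad\beta=\bigl\lceil\log(96dR^2/\eps)\bigr\rceil=O(\ell+p\log d),\qquad\rho=2^{-C_0\beta},
\]
where $C_0$ is a large absolute integer. Note that $\beta\ge20p\log d$. Below, factors written $2^{O(\beta)}$ that multiply $\rho$ do not depend on $C_0$.

We minimize the $3$-Lipschitz convex function
\[
f(x)=F(x)-\lfloor F(0)\rfloor+2\max\{0,\norm x-1\}.
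\]
All queries will have norm $2^{O(\beta)}$. So $\lfloor F(0)\rfloor$ can be recovered from any oracle answer and its stored residue modulo $1/\rho$. A consistent oracle for $F$ thus gives one for $f$.

If $\Pi$ is the projection onto $\ball$, then $f(x)\ge f(\Pi x)+\norm{x-\Pi x}$. Hence projecting an $\eps$-minimizer of $f$ solves \eqref{eq:problem}. Write $f^*=\min f$ and $K_\alpha=\{x:f(x)\le\alpha\}$. Then $-1\le f^*<1$ and $\ball\subseteq K_2\subseteq4\ball$.

A \emph{chart} for $K_\alpha$ is a pair $(x,W)$ with
\[
x+W\ball\ \subseteq\ K_\alpha\ \subseteq\ x+RW\ball .
\]
All levels that we use satisfy $f^*+\eps/2\le\alpha\le2$. Then $K_\alpha$ contains a ball of radius $\eps/6$ and lies in $4\ball$. So the singular values of $W$ lie in $[\eps/(6R),4]$.

For $x$ in the interior of a level set $K$, the \emph{Macbeath region} $S=\{v:x+v\in K,\ x-v\in K\}$ is the unit ball of a norm.

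\begin{lemma}\label{lem:probe}
If this norm $N$ is in range and the oracle is consistent, then $N$ has a probe with slack $1/20$. A call costs at most two queries, and needs only $x$ and the level $\alpha$ of $K$.
\end{lemma}
\begin{proof}
If $f(x+v)\le\alpha$ and $f(x-v)\le\alpha$, then $N(v)\le1$, and we set $g(v)=0$. If $f(x+v)>\alpha$, let $\xi=\nabla f(x+v)$. In the remaining case, let $\xi=-\nabla f(x-v)$.

In the last two cases, convexity gives $\inner\xi w<\inner\xi v$ for all $w\in S$. So $\inner\xi v>0$, and $\xi/\inner\xi v$ has dual norm at most $1$ and inner product $1$ with $v$. Set $g(v)=[\xi/\inner\xi v]$. By \eqref{eq:round}, the slack is at most $8\delta$. By consistency, $g$ is a fixed function.
\end{proof}

Write $\osc_K\varphi=\max_K\varphi-\min_K\varphi$. The next lemma defines the subroutine $\textsc{Descend}$.

\begin{lemma}\label{lem:descend}
Let $K=K_\alpha$ with $f^*+\eps/2\le\alpha\le2$. Suppose that $x+\frac14W\ball\subseteq K\subseteq x+2RW\ball$, and that the singular values of $W$ lie in $[2^{-\beta},4]$. Let $\varphi$ be either $f$, or a linear function with $\norm{\nabla\varphi}\le2^{2\beta}$ and $\osc_K\varphi\ge1$ whose coefficients are known to within $\rho$. Then one can find $y\in K$ with
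\[
\varphi(y)\le\min_K\varphi+\tfrac14\osc_K\varphi,
\]
using $O(R^2)$ queries, $O(d^2R^2)$ reads of entries of $W$, and $O(d\beta)$ further bits.
\end{lemma}
\begin{proof}
Work in the coordinates $y=x+Wu$, starting from $u=0$, and let $r=1/20$. Call a point \emph{good} if it lies in $K$ and $\varphi\le\min_K\varphi+\frac15\osc_K\varphi$ there. Shrinking $K$ by a factor $5$ towards a minimizer of $\varphi$ gives only good points. So in the $u$-coordinates, the good points include a ball of radius $r$ about some $q$ with $\norm q\le2R$.

At the current point, let $\xi=\nabla f(y)$ if $y\notin K$, and $\xi=\nabla\varphi(y)$ otherwise. Stop if $\xi=0$. Otherwise put $a=W^\top\xi/\norm{W^\top\xi}$ and replace $u$ by $u-ra$. If $y$ is not good, then $\inner\xi{y'-y}<0$ for every good $y'$. Hence $\xi\ne0$ and $\inner a{u-q}\ge r$, so the step decreases $\norm{u-q}^2$ by at least $r^2$.

We store $u$ and $\xi/\norm\xi$ to precision $\rho$. This perturbs the step by at most $2^{O(\beta)}\rho\le r^2/(20R)$, and so reduces the decrease by at most $r^2/4$. A decrease of even $r^2/2$ per step forces a good point within $8R^2/r^2$ steps. Run that many steps, and return the iterate in $K$ with the smallest rounded value of $\varphi$. The errors in these values are far below $\frac1{40}\osc_K\varphi$.
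\end{proof}

\begin{algorithm}[ht]
\caption{Descent with a Compressed Preconditioner}\label{alg:main}
\begin{algorithmic}
\STATE Initialize $\alpha=2$, $x=0$, $W=$ the identity
\LOOP
\STATE Let $y$ be the result of $\textsc{Descend}$ for $f$ on $K_\alpha$, using $(x,W)$
\STATE Let $\hat f$ be $f(y)$ rounded up to a multiple of $\eps/128$
\STATE If $\alpha-\hat f\le\eps$, return $\Pi y$
\STATE Let $\alpha'$ be $(\alpha+\hat f)/2$ rounded up to a multiple of $\eps/128$
\STATE Let $x_0$ be $(x+y)/2$ rounded to precision $\rho$
\FOR{$m=0,1,2,\dots$}
\STATE Let $S_m$ be the Macbeath region of $K_{\alpha'}$ at $x_m$, with norm $N_{S_m}$
\STATE Sketch a matrix $W'$ for $N_{S_m}$ by Theorem~\ref{thm:compress}, with estimator $\norm{W^{-1}v}_\infty$
\STATE For $i=1,\dots,d$ and both signs, run $\textsc{Descend}$ for $z\mapsto\pm(W'^{-1}z)_i$ on $K_{\alpha'}$, using $(x_0,W)$
\IF{some run returns a point $z$ with $|(W'^{-1}(z-x_m))_i|>18d\kappa$}
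\STATE Let $x_{m+1}$ be $x_m+(z-x_m)/(6d)$ rounded to precision $\rho$
\ELSE
\STATE Set $(\alpha,x,W)=(\alpha',x_m,W')$, discard the old sketch, and leave the inner loop
\ENDIF
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps>d^{-p}$, use gradient descent. It needs $O(d\ell)$ bits and $O(1/\eps^2)=d^{O(p)}$ queries \cite[Theorem 1]{WS}. Otherwise $\beta=O(\ell)$, and we use Algorithm~\ref{alg:main}.

Call an iteration of the outer loop a \emph{phase}. We show by induction that each phase starts with a chart $(x,W)$ for $K_\alpha$, and with $\Delta:=\alpha-f^*\ge\eps/2$. This holds initially.

\emph{Progress.} Lemma~\ref{lem:descend} gives $f(y)-f^*\le\Delta/4$, and hence $f(y)-f^*\le(\alpha-f(y))/3$. So the output is $\eps$-suboptimal if the algorithm returns. Otherwise $\Delta>\eps$, and
\[
\frac\Delta2\ \le\ \alpha'-f^*\ \le\ \frac58\Delta+\frac{3\eps}{256}\ \le\ \frac23\Delta .
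\]
Thus there are $O(\ell)$ phases.

Let $K'=K_{\alpha'}$. By convexity, $\frac12(y+K_\alpha)\subseteq K'\subseteq K_\alpha$. The rounding error in $x_0$ lies in $\frac14W\ball$, so
\[
x_0+\tfrac14W\ball\ \subseteq\ K'\ \subseteq\ x_0+2RW\ball .
\]
In particular, $S_0\supseteq\frac14W\ball$. Also, $S_m\subseteq\frac12(K_\alpha-K_\alpha)\subseteq RW\ball\cap4\ball$ for every $m$.

\emph{The inner loop.} We claim that
\begin{equation}\label{eq:macbeath}
\vol S_m\ge2^m\vol S_0\qquad\text{and}\qquad S_m\supseteq2^{-m/d}S_0 .
\end{equation}
Suppose this holds for $m$. Comparing volumes gives $m\le d\log(4R)$, and therefore
\[
\frac1{16R}W\ball\ \subseteq\ S_m\ \subseteq\ RW\ball .
\]
So $\norm{W^{-1}v}_\infty$ is an estimator for $N_{S_m}$, computable by Lemma~\ref{lem:det}. Moreover,
\[
\norm v/4\le N_{S_m}(v)\le96R^2\norm v/\eps .
\]
Hence Lemma~\ref{lem:probe} and Theorem~\ref{thm:compress} apply. The resulting matrix satisfies $\norm{W'^{-1}}\le\kappa2^\beta\le2^{2\beta}$ and $x_m+W'\ball\subseteq K'$. So Lemma~\ref{lem:descend} applies to the $2d$ linear functions.

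Suppose the center moves, and put $t=1/(6d)$ and $w=t(z-x_m)$. By Theorem~\ref{thm:compress}, $N_{S_m}(w)\ge3$. The set $K'$ contains $(1-t')(x_m+S_m)+t'z$ for all $t'\in[0,2t]$. It therefore contains $x_m+w+(1-2t)S_m+[-w,w]$, where $[-w,w]$ is the segment from $-w$ to $w$. The rounding error in $x_{m+1}$ lies in $tS_m$, so
\[
S_{m+1}\supseteq(1-3t)S_m+[-w,w].
\]
For a symmetric convex body $S$, every chord parallel to $w$ has length at most $2\norm w/N_S(w)$. Adding the segment lengthens each such chord by $2\norm w$. So it multiplies the volume by at least $1+N_S(w)$, which for $S=(1-3t)S_m$ is at least $4$. Since $(1-3t)^d\ge1/2$, we obtain \eqref{eq:macbeath} for $m+1$. The center therefore moves at most $d\log(4R)$ times.

\emph{The new chart.} When the inner loop ends, fix $i$ and let $\varphi(z)=(W'^{-1}(z-x_m))_i$. The two runs for this $i$ returned points with $|\varphi|\le18d\kappa$. By Lemma~\ref{lem:descend},
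\[
\osc_{K'}\varphi\le36d\kappa+\tfrac12\osc_{K'}\varphi .
\]
Since $\varphi(x_m)=0$, we get $|\varphi|\le72d\kappa$ on $K'$. Hence $K'\subseteq x_m+RW'\ball$, and $(x_m,W')$ is a chart for $K'$. This completes the induction.

\emph{Cost.} The algorithm holds two sketches, their centers and levels, and $O(d\beta)$ other bits. This is $O(d^2\beta/p^2)=O(d^2\ell/p^2)$ bits. An entry of $W$ or $W'$ is decoded from its own sketch, center and level alone, so it costs $d^{O(p)}$ queries in every phase. A phase builds $\poly(d)$ sketches and runs $\textsc{Descend}$ $\poly(d)$ times, and $R=d^{O(p)}$. So each of the $O(\ell)$ phases makes $d^{O(p)}$ queries.
\end{proof}

\section{Analysis without a Consistent Oracle}

We ignore the oracle's subgradients and construct consistent substitutes from its values.

\begin{lemma}\label{lem:values}
Let $y$ be a point described by $O(d\beta)$ bits, with $\norm y\le2^{O(\beta)}$. With $O(d\beta)$ value queries and $O(d\beta)$ bits, one can compute a vector $\xi$, depending only on $f$ and $y$, such that
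\begin{equation}\label{eq:approx}
f(z)\ge f(y)+\inner\xi{z-y}-\sqrt d\,\rho\,(6+\norm{z-y})\qquad\text{for all }z\in\R^d.
\end{equation}
\end{lemma}
\begin{proof}
We construct nested cubes $Q_0\supseteq\dots\supseteq Q_d$, where $Q_i$ has center $y_i$ and half-side $r_i$. Start with $y_0=y$ and $r_0=\rho$. We ensure that every subgradient at every point of $Q_i$ has $i$th coordinate within $\rho$ of a recorded number $\xi_i$.

Let $2^m=32/\rho$. At step $i$, put $a=r_{i-1}/2^{m+2}$, and consider the slopes
\[
s_j=\frac{f(y_{i-1}+(j+1)ae_i)-f(y_{i-1}+jae_i)}{a},\qquad j=0,2,4,\dots,2^{m+1}.
\]
They are nondecreasing and lie in $[-3,3]$. Bisect the range of $j$ a total of $m$ times. Each time, compute the relevant slopes to within $\rho/64$ and keep the half with the smaller computed increase. This finds $j$ with
\[
s_{j+2}-s_j\le6\cdot2^{-m}+\rho/16=\rho/4 .
\]
Let $\xi_i$ be the computed value of $s_j$, and set $y_i=y_{i-1}+(j+\frac32)ae_i$ and $r_i=\rho a/(24d)$. Then $Q_i\subseteq Q_{i-1}$.

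Consider the line in direction $e_i$ through a point of $Q_i$. By Lipschitz continuity, its secant slopes over the same two intervals differ from $s_j$ and $s_{j+2}$ by at most $6\sqrt d\,r_i/a\le\rho/4$. The point lies between these intervals, so the $i$th coordinate of any subgradient there lies between the two slopes. This proves the required property of $Q_i$.

Consequently $\xi$ is within $\sqrt d\rho$ of a subgradient at $y_d$, and $\norm{y_d-y}\le\sqrt d\rho$. Since $f$ is $3$-Lipschitz, \eqref{eq:approx} follows.

The scales $a$ and $r_i$ are fixed in advance. So every query point is described by $y$ and at most $d$ integers of $O(\beta)$ bits. Function values are needed to $O(d\beta)$ digits, and only a constant number of them are held at once. There are $O(dm)=O(d\beta)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
If $\eps>d^{-p}$, use gradient descent, which works for any oracle. Otherwise run Algorithm~\ref{alg:main} with the vector of Lemma~\ref{lem:values} in place of $\nabla f$. This adds $O(d\ell)$ bits and multiplies the number of queries by $O(d\ell)$. The substitute is consistent, so it remains to account for the error in \eqref{eq:approx}.

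The analysis uses subgradients of $f$ only in Lemmas~\ref{lem:probe} and~\ref{lem:descend}. In both, it uses them only at points $y$ with $f(y)-f^*\ge\eps/10$, and only to conclude that $\inner\xi{z-y}<0$ for points $z\in K_2$ with $f(z)<f(y)$. At such a point $y$, applying \eqref{eq:approx} to a minimizer gives $\norm\xi\ge2^{-O(\beta)}$. The conclusion thus weakens to
\[
\inner{\xi/\norm\xi}{z-y}\le e,\qquad\text{where }e=2^{O(\beta)}\rho .
\]

In Lemma~\ref{lem:probe}, the regions that occur contain $2^{-\beta}\ball$. So, with the sign convention of that lemma, $\inner{\xi/\norm\xi}{v}\ge2^{-\beta}-e$. The dual norm of $\xi/\inner\xi v$ is then at most $1+e/(2^{-\beta}-e)$. For large $C_0$, the slack remains below $1/20$.

In Lemma~\ref{lem:descend}, we obtain $\inner a{u-q}\ge r-2^\beta e$. For large $C_0$, each step before the first good point still decreases $\norm{u-q}^2$ by at least $r^2/2$, including rounding. Both lemmas therefore hold as stated, and the proof of Theorem~\ref{thm:main} applies.
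\end{proof}

\end{document}
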